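# What survives the coagulation of a sparse network: sharp thresholds for hierarchical granularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** James, Lee and Ross showed that their PDGM coagulation turns a Hollywood network with parameters $(\alpha,\theta+\mathfrak m)$ into one with parameters $(\beta,\theta)$. We ask how far the assumption on the fine network can be relaxed when $\alpha>0$ and $\mathfrak m$ is proportional to the number of edges. If $\beta<1/2$, every simple network with Hollywood degrees, however it is wired, coagulates to the Hollywood network up to a vanishing total variation error. For every $\beta\ge1/2$ we construct a wiring for which the error tends to one. The value $1/2$ is the first of a sequence of thresholds. Among regular networks of fixed degree $d\ge2$ and girth at least $g$, the coagulation erases the wiring exactly when $\beta<(g-2)/(g-1)$.

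## 1 Introduction

Networks are often recorded at a coarser level than the one at which they form. People collaborate, but a data set may list only their institutions. The recorded network then arises from the fine one by merging vertices and keeping every edge. James, Lee and Ross (2024), henceforth JLR, call this *hierarchical granularity*. Their model rests on a duality: if the fine network follows the Hollywood model of Crane and Dempsey (2018), then so does its Pitman–Dong–Goldschmidt–Martin (PDGM) coagulation.

The assumption on the fine network is strong. Given its degrees, a Hollywood network is a uniform matching of half-edges, whereas networks of people have triangles, geometry and communities. For a small example, six people with two collaborators each may form a hexagon or two triangles. We use the word *wiring* for what distinguishes networks with the same degrees.

This paper has two purposes.

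1. We determine when the coagulation theorem of JLR holds asymptotically for **every** simple wiring, in the regime where the fine network has bounded average degree. It does so exactly when the coarse discount parameter $\beta$ is less than $1/2$ (Theorem 2.1).
2. For regular networks of fixed degree, we find the threshold for every girth (Theorem 2.3). For example, the coagulated triangular, square and honeycomb tori become distinguishable from coagulated random regular networks at $\beta=1/2$, $2/3$ and $4/5$, respectively.

The approximations are in total variation for the entire coarse network, so they are lower bounds against all tests of fine structure.

The rest of the introduction discusses earlier work and defines the model. Section 2 states the results, and Section 3 proves them.

### 1.1 Related work

The duality of JLR extends those of Pitman (1999) and Dong, Goldschmidt and Martin (2006). Ho, James and Lau (2022) and James (2025) give dualities for other partitions. These are exact identities for exchangeable partitions, which in network terms means uniform wiring.

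Levin and Chandrasekaran (2025) study random quotients of arbitrary graphs with a fixed number of classes and normalized edge counts. At that resolution all bounded-degree simple graphs have the same limit. Bhattacharya, Diaconis and Mukherjee (2017) prove universal limit theorems for the number of monochromatic edges, which is the number of loops in the quotient. Avena, Garlaschelli, Hazra and den Hollander (2026) study the renormalization of inhomogeneous random graphs. Here the classes range from macroscopic sets down to singletons, and every edge count is observed exactly. Our thresholds are closer in spirit to those for detecting latent geometry in Bubeck, Ding, Eldan and Rácz (2016).

The proofs borrow several standard tools. These are convolution estimates for signed measures (Čekanavičius, 2016), smoothing by conditionally independent summands (Röllin and Ross, 2015), Charlier polynomials, Hoeffding projections, switchings, and the deletion recursion for polymer models (Scott and Sokal, 2005).

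### 1.2 Model definition and connections

A *network* is a finite undirected multigraph without isolated vertices. We write $n$ for its number of edges, $d_v$ for its degrees and $\Delta$ for its maximum degree. Loops and pairs of parallel edges are cycles of lengths one and two, so a network is simple when its girth is at least three. Laws of networks are compared up to isomorphism. The abbreviation whp means "with probability tending to one".

**Definition 1.1 (Hollywood network).** Take a Chinese restaurant partition $\mathrm{CRP}_{2n}(\alpha,\theta)$ of $[2n]$. Use its blocks as vertices, and for each $i\le n$ join the blocks containing $2i-1$ and $2i$. The resulting law is $\mathrm{HM}_n(\alpha,\theta)$.

By exchangeability, given its degrees this network is a *configuration model*, that is, its half-edges are matched uniformly. The directed version in JLR is recovered by orienting edges with fair coins.

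**Definition 1.2 (Coagulation).** A *paintbox* is a sequence of masses $p_a\ge0$ with *dust* $p_*=1-\sum_ap_a\ge0$. Independently give each vertex of $G$ color $a$ with probability $p_a$, or a color of its own with probability $p_*$. Merging vertices of equal color gives the network $G/p$. Random paintboxes are always independent of $G$.

**Definition 1.3 (PDGM paintbox).** Let $0\le\beta\le\alpha<1$, $\alpha>0$, $\theta>-\beta$ and $\mathfrak m\in\mathbb Z_{\ge0}$. Sample $\{C_1,\dots,C_k\}\sim\mathrm{CRP}_{\mathfrak m}(\beta,\theta)$, and then
$$(S_0,\dots,S_k)\sim\mathrm{Dir}\Big(\frac{\theta+k\beta}{\alpha},\frac{|C_1|-\beta}{\alpha},\dots,\frac{|C_k|-\beta}{\alpha}\Big),$$
with $S_0=1$ if $\mathfrak m=0$. The paintbox consists of $S_1,\dots,S_k$ together with $S_0$ times a conditionally independent Poisson–Dirichlet $\mathrm{PD}(\beta/\alpha,(\theta+k\beta)/\alpha)$ sequence. If $\alpha=\beta$, then $S_0$ is dust.

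For this paintbox, JLR (Theorems 2.8 and 2.10) prove
$$G\sim\mathrm{HM}_n(\alpha,\theta+\mathfrak m)\quad\Longrightarrow\quad G/p\sim\mathrm{HM}_n(\beta,\theta).\tag{1.1}$$

We need only a few features of the paintbox. Put $\bar p_a=\max(p_a,1/n)$ and
$$M_\gamma(p)=\sum_ap_a\bar p_a^{\,\gamma-1}+p_*n^{1-\gamma},\qquad 0\le\gamma<1.$$

**Definition 1.4 (Index).** A sequence of random paintboxes $p=p^{(n)}$ has *index* $\delta\in[0,1)$ if:

- (a) $1/\max_ap_a=O_P(1)$;
- (b) $M_\delta(p)=O_P(\log n)$;
- (c) for each $\varepsilon\in(0,\delta)$, there are distinct colors $a_j$ with $\max_{j\le n^{\delta-\varepsilon}}|\log(j^{1/\delta}p_{a_j})|=O_P(1)$.

**Proposition 1.5.** *Fix $\alpha,\beta,\theta$. The PDGM paintbox has index $\beta$ if $\mathfrak m/n\to\lambda\in(0,\infty)$. It has index $\beta/\alpha$ if $\mathfrak m$ is fixed and $\beta<\alpha$.*

## 2 Coagulation and wiring

### 2.1 Hollywood networks from arbitrary wirings

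A *rewiring* is a sequence of random networks $G_n$ that are simple whp and whose degree sequences are distributed as those of $\mathrm{HM}_n(\alpha,\theta+\mathfrak m)$. Nothing else is assumed about their edges.

**Theorem 2.1.** *Fix $\alpha,\beta,\theta$ as in Definition 1.3, let $\mathfrak m/n\to\lambda\in(0,\infty)$, and let $p$ be the PDGM paintbox.*

*(i) If $\beta<1/2$, then every rewiring satisfies $d_{TV}\big(G_n/p,\mathrm{HM}_n(\beta,\theta)\big)\to0$.*

*(ii) If $\beta\ge1/2$, then there is a rewiring for which this distance tends to one.*

Part (i) comes from a bound for deterministic networks. Call a degree sequence *$\kappa$-balanced* if $\sum_vd_v^2\le n/\kappa$ and there is an integer $d_*$ that divides every degree and is the degree of at least $\kappa n$ vertices. Regular sequences of degree $d$ are $\kappa$-balanced for $\kappa\le1/(2d)$.

**Theorem 2.2.** *Let $G,G'$ be simple networks with the same $\kappa$-balanced degree sequence, and let $p$ be a deterministic paintbox with $\max_ap_a\ge\kappa$. For $0\le\gamma\le1/2$,*
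$$d_{TV}(G/p,G'/p)\le C_\kappa\,\Delta^5M_\gamma(p)^6\,n^{\gamma-1/2}.$$

### 2.2 A threshold for every girth

**Theorem 2.3.** *Fix $d\ge2$ and $g\ge3$, and let $p$ have index $\delta$. Let $G_n$ be $d$-regular networks of girth at least $g$, and let $R_n$ be the $d$-regular configuration model with $n$ edges.*

*(i) If $\delta<\frac{g-2}{g-1}$, then $d_{TV}(G_n/p,R_n/p)\to0$, uniformly in $G_n$.*

*(ii) If $\delta\ge\frac{g-2}{g-1}$ and $G_n$ has at least $cn$ cycles of length $g$ for some fixed $c>0$, then this distance tends to one.*

The three tori in the introduction have $(d,g)=(6,3)$, $(4,4)$ and $(3,6)$. Moreover, for **every** $\delta<1$, part (i) applies once $g$ is large enough. No test can then distinguish $R_n$, after coagulation, from a regular network of that girth made of two disconnected halves.

Both converse statements follow from the next result.

**Proposition 2.4.** *Fix $\ell\ge3$ and $c>0$, and let $p$ have index $\delta\ge\frac{\ell-2}{\ell-1}$. Let $\mathcal E_n$ be the event that $G_n/p$ has an $\ell$-cycle whose vertex degrees have product at most*
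$$h_n=n^{\ell(1-\delta)/(2-\delta)}(\log n)^{-\ell}\log\log n.$$
*If $G_n$ is a configuration model, then $\mathbb P(\mathcal E_n)\to0$. If $G_n$ has $\Delta\le(\log n)^2$ and at least $cn$ vertex-disjoint $\ell$-cycles, then $\mathbb P(\mathcal E_n)\to1$. Both limits are uniform in $G_n$.*

This proves Theorem 2.3(ii), since at bounded degree each $g$-cycle meets only boundedly many others.

To prove the approximations, we connect two networks by $O(n)$ *switches*, each replacing edges $u_1v_1,u_2v_2$ by $u_1v_2,u_2v_1$. Small sets of vertices surrounded by the heaviest color supply independent noise, from which we extract an exact Poisson factor. The leading effects of a switch cancel, and the noise hides the rest.

**Remark 2.5.** The method needs a color of macroscopic mass, so it does not cover a growing number of equally likely colors. For $g>3$ we treat only regular networks. We do not claim that the rate in Theorem 2.2 is optimal.

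## 3 Background and proofs

Constants $c,C>0$ depend only on fixed parameters and may change from line to line. We take $n$ large. Replacing the dust by $k\ge n$ equal masses preserves $M_\gamma$, and the law of the coagulation converges as $k\to\infty$. We may therefore assume there is no dust.

In Sections 3.1–3.3, $p$ is deterministic, $p_0\ge\kappa$, and $\sigma_v$ is the color of $v$. We write $M=M_\gamma(p)=\mathbb E\,\bar p_{\sigma_v}^{\,\gamma-1}\ge1$.

### 3.1 A Poisson factor

Let $\Lambda$ be the free abelian group on generators $\mathbf e_a$ and $\mathbf e_{ab}=\mathbf e_{ba}$, for $a,b\ne0$. Set $\mathbf e_0=\mathbf e_{0a}=\mathbf e_{a0}=0$ for all $a$. The vector
$$X=\sum_vd_v\mathbf e_{\sigma_v}+\sum_{uv\in E(G)}\mathbf e_{\sigma_u\sigma_v}$$
determines $G/p$, because the edges at color $0$ can be recovered from $n$ and the other degrees.

We work in the convolution algebra $\ell^1(\Lambda)$, with norm $\|\cdot\|$ and point masses $[x]$. A *cell* is a vertex or an edge, viewed as a set of vertices. Put
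$$T_v=[d_v\mathbf e_{\sigma_v}],\qquad T_{uv}=[\mathbf e_{\sigma_u\sigma_v}],\qquad z_I=T_I-1,\qquad T_{\mathcal A}=\prod_{I\in\mathcal A}T_I.$$
The law $\mu_G$ of $X$ is $\mathbb ET_{\mathcal A}$ with $\mathcal A$ the set of all cells. Thus $d_{TV}(G/p,G'/p)\le\|\mu_G-\mu_{G'}\|$.

For probability measures $U_i$, rates $\lambda_i>0$, and a finite sum over multi-indices $k$, we have
$$\Big\|\sum_ka_k\prod_i(U_i-1)^{k_i}\,e^{\sum_i\lambda_i(U_i-1)}\Big\|^2\le\sum_ka_k^2\prod_i\frac{k_i!}{\lambda_i^{k_i}}.\tag{3.1}$$
Indeed, if the $U_i$ are coordinate shifts, the terms have orthogonal Charlier densities with respect to the product Poisson law, with the displayed squared norms. Apply Cauchy–Schwarz. Substituting probability measures for the shifts cannot increase the norm.

**Lemma 3.1.** *If $Q$ is a probability measure with $Q(\{0\})$ bounded below, then for integers $t\ge1$ we have $Q^t=e^{ct(Q-1)}\nu$ with $\|\nu\|\le C$.*

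*Proof.* Write $Q=1-s+sQ'$, with $s\in(0,1)$ fixed and $Q'$ a probability measure. Put $b=s(1-s)/2$ and
$$\psi(z)=(1+s(z-1))e^{-b(z-1)},\qquad\psi(z)^t=\sum_ka_kz^k.$$
Then $Q^t=e^{(b/s)t(Q-1)}\psi(Q')^t$, so it suffices to bound $\sum|a_k|$.

On $[-\pi,\pi]$, the function $h(u)=e^{-i(s-b)u}\psi(e^{iu})$ satisfies $|h(u)|\le e^{-b(1-\cos u)}$ and $|h'(u)|\le C|u|$. Parseval's identity gives
$$\sum a_k^2\le Ct^{-1/2},\qquad\sum(k-t(s-b))^2a_k^2\le Ct^{1/2}.$$
Cauchy–Schwarz with weights $t+(k-t(s-b))^2$ gives $\sum|a_k|\le C$. ∎

A *site* is a set of boundedly many vertices of bounded degree. Its law is the expected product of $T_I$ over the cells contained in it.

**Lemma 3.2.** *Suppose a simple network has boundedly many families of $t$ sites each, those in family $j$ having law $Q_j$. Suppose the sites are pairwise disjoint and nonadjacent, and that the squared degrees of their neighbors sum to at most $Ct$. Let $B$ be a vertex set disjoint from and nonadjacent to the sites. If the set of cells $\mathcal A$ contains every cell disjoint from $B$, then*
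$$\mathbb E[T_{\mathcal A}\mid\sigma_B]=\Pi\nu+r,\qquad\Pi=e^{ct\sum_j(Q_j-1)},\quad\|\nu\|\le C,\quad\|r\|\le Ce^{-ct}.$$

*Proof.* Call a site clean if all its outside neighbors have color $0$. This has probability at least $c$. Recoloring $v$ changes the number of clean sites by at most $d_v$. By McDiarmid's inequality, each family has at least $ct$ clean sites, except with probability $Ce^{-ct}$.

On this event, choose $\lceil ct\rceil$ clean sites from each family, using only colors outside the sites. Given all colors outside the chosen sites, the expectation of $T_{\mathcal A}$ is a translate of $\prod_jQ_j^{\lceil ct\rceil}$. Apply Lemma 3.1 and average. ∎

Now let $G$ be simple with $\kappa$-balanced degrees. At least half its edges have both endpoint degrees at most $2/\kappa$. Hence $cn$ edges have the same bounded pair of degrees $(d',d'')$. Also $d_*\le2/\kappa$.

A greedy choice gives two families of $cn$ sites, pairwise disjoint and nonadjacent. One consists of such edges and the other of vertices of degree $d_*$. Their laws are
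$$\sum_{a,b}p_ap_b[\mathbf e_{ab}+d'\mathbf e_a+d''\mathbf e_b]\qquad\text{and}\qquad\sum_ap_a[d_*\mathbf e_a].\tag{3.2}$$
Since $\Delta=O(\sqrt n)$, avoiding a set $B$ with $|B|\le n^{1/4}$ and its neighbors costs only $o(n)$ sites. We allow $B$ to contain auxiliary vertices outside $G$, with independent colors.

We call the following elements $[x]-1$ *differences*:

- those *carried by* $v$, where $x=j\mathbf e_{\sigma_v}$, $d_*$ divides $j$, and $0\le j\le\Delta$;
- those *carried by* $uv$, where $x=\mathbf e_{\sigma_u\sigma_v}$ or $x=\mathbf e_{\sigma_u\sigma_v}+d'\mathbf e_{\sigma_u}+d''\mathbf e_{\sigma_v}$.

Here $uv$ need not be an edge. If $u=v$, that vertex is counted twice below.

**Lemma 3.3.** *Let $G,B$ be as above, and let $\mathcal A$ contain every cell of $G$ disjoint from $B$. If $z_1,\dots,z_k$ are differences carried by $I_1,\dots,I_k\subseteq B$, and $y_i\in[0,1/2]$, then*
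$$\big\|\mathbb E[z_1\cdots z_kT_{\mathcal A}\mid\sigma_B]\big\|\le C_k\Delta^k\prod_i\Big(n\prod_{v\in I_i}\bar p_{\sigma_v}\Big)^{-y_i}.$$
*If the $y_i$ at each vertex sum to at most $1-\gamma$, the right side has mean at most $C_k(\Delta M^2)^kn^{-\sum y_i}$.*

*Proof.* Use Lemma 3.2 with (3.2). Let $\Pi^{1/k}$ be $\Pi$ with its rates divided by $k$, and put $N(x)=\|([x]-1)\Pi^{1/k}\|$. This function is symmetric, subadditive and at most $2$. By (3.1),
$$N(d_*\mathbf e_a)\le C_k(np_a)^{-1/2},\qquad N(\mathbf e_{ab}+d'\mathbf e_a+d''\mathbf e_b)\le C_k(np_ap_b)^{-1/2}.$$
By subadditivity, a difference carried by $I$ has
$$N(x)\le C_k\Delta\min\Big\{1,\Big(n\prod_{v\in I}p_{\sigma_v}\Big)^{-1/2}\Big\}.$$
For $y\in[0,1/2]$ the minimum is at most $(n\prod_{v\in I}\bar p_{\sigma_v})^{-y}$. Assign one factor $\Pi^{1/k}$ to each difference and absorb the exponentially small remainder. The last assertion follows from independence of the colors. ∎

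**Lemma 3.4.** *Let $G$ be simple with $\kappa$-balanced degrees. If a network $G'$ has the same degrees and is obtained by replacing $k\le n^{1/5}$ edges, then $\|\mu_G-\mu_{G'}\|\le Ck\Delta M^2n^{-(1-\gamma)/2}$.*

*Proof.* Let $B$ consist of the endpoints of the changed edges. In each network, replace the factors $T_e$ of these edges by $1$, one at a time. Apply Lemma 3.3 at each step, with one difference and $y=(1-\gamma)/2$. ∎

**Lemma 3.5.** *Fix $g\ge3$. A configuration model with $\Delta\le(\log n)^2$ can whp be given girth at least $g$, with the same degrees, by replacing at most $(\log n)^{3g}$ edges.*

*Proof.* The expected number of cycles shorter than $g$ is at most $C\Delta^g$. Take an edge $uv$ on such a cycle. Take another edge $u'v'$ on no such cycle and at distance at least $g$ from $uv$. By Markov's inequality, whp only polylogarithmically many choices are excluded.

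Switch to $uu',vv'$. A cycle through $uu'$ contains a path of old edges from $u'$ to $u$, $v$ or $v'$, and so has length at least $g$. The same holds for $vv'$. The number of short cycles therefore decreases, and we repeat. ∎

### 3.2 Proof of Theorem 2.2

Two simple networks with the same degrees are connected through simple networks by at most $2n$ switches. Indeed, the Havel–Hakimi argument takes each to a canonical realization with at most one switch per edge; see also Erdős, Király and Miklós (2013). It therefore suffices to show that one switch changes $\mu_G$ by at most $C\Delta^2\epsilon$ in norm, where
$$\epsilon=\Delta^3M^6n^{\gamma-3/2}.$$

Lemma 3.3 with exponents $1/2,\,1/2,\,1/2-\gamma$ gives the following rule.

$(*)$ *A term with three differences, two of which have disjoint carriers, has norm $O(\epsilon)$.*

Let the switch replace $u_1v_1,u_2v_2$ by $u_1v_2,u_2v_1$. Let $W$ be the set of these four vertices, which we always include in $B$. Let $\mathcal C$ be the set of cells common to both networks. With $z_{ij}=z_{u_iv_j}$,
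$$\mu_G-\mu_{G'}=\mathbb E[(z_{11}z_{22}-z_{12}z_{21})T_{\mathcal C}]+\mathbb E[(z_{11}+z_{22}-z_{12}-z_{21})T_{\mathcal C}].$$

**The quadratic terms.** Remove from $\mathcal C$ the $O(\Delta)$ cells meeting $W$, one at a time. Each removal costs $O(\epsilon)$ by $(*)$. The remaining terms cancel on exchanging the colors of $v_1$ and $v_2$.

**The linear terms.** Introduce auxiliary vertices $u_0,v_0$, and put
$$\bar z_{ij}=z_{ij}-z_{i0}-z_{0j}+z_{00}.$$
Replacing each $z_{ij}$ by $\bar z_{ij}$ leaves the alternating sum unchanged.

Fix $i,j\in\{1,2\}$ and write $u=u_i$, $v=v_j$. No cell of $\mathcal C$ contains both $u$ and $v$. Hence $T_{\mathcal C}=A_uA_vR$, where $A_u$ and $A_v$ are the products over the cells containing $u$ and $v$, respectively. Exchanging the colors of $u,u_0$, or those of $v,v_0$, changes the sign of $\bar z_{ij}$. Therefore
$$\mathbb E[\bar z_{ij}T_{\mathcal C}]=\mathbb E[\bar z_{ij}(A_u-1)(A_v-1)R].$$

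Telescoping $A_u-1$ and $A_v-1$ gives $O(\Delta^2)$ terms $\mathbb E[\bar z_{ij}z_Iz_JT_{\mathcal A}]$, with $u\in I$, $v\in J$ and $I,J\notin\mathcal A$. If $I,J$ are disjoint, use $(*)$. Otherwise $I=uw$ and $J=vw$ for a common neighbor $w$. Rule $(*)$ still covers the three parts of $\bar z_{ij}$ that involve an auxiliary vertex. This leaves at most $\Delta$ terms
$$\mathbb E[z_{uv}z_{vw}z_{wu}T_{\mathcal A}].$$

**The triangle terms.** Every cell of $\mathcal A$ meeting the triangle contains just one of its vertices, and so is disjoint from the opposite side. By $(*)$, removing all these cells costs $O(\Delta\epsilon)$.

Next replace $z_{uv}$ by
$$\hat z_{uv}=[\mathbf e_{\sigma_u\sigma_v}+d'\mathbf e_{\sigma_u}+d''\mathbf e_{\sigma_v}]-1,$$
and then do the same for the other two sides. The element $\hat z_{uv}-z_{uv}$ is a sum of translates of two differences, carried by $u$ and by $v$. Each vertex is disjoint from the opposite side, so the total cost is $O(\epsilon)$.

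Split the colors $(a_1,a_2,a_3)$ of the triangle into three classes, writing $P=p_{a_1}p_{a_2}p_{a_3}$.

- **Some $p_{a_i}<1/n$.** A given vertex has such a color with probability at most $Mn^{\gamma-1}$. Lemma 3.3, with exponent $1/2$ on the opposite side and $0$ on the others, bounds the contribution by $O(\epsilon)$.
- **All $p_{a_i}\ge1/n$ and $P<n^{-2}$.** These triples have total probability at most $M^3n^{-2(1-\gamma)}\le\epsilon$.
- **The remaining triples.** There are at most $M^3n^{2\gamma}$ of them. The other cells are now independent of the triangle, and Lemma 3.2 provides the factor $\Pi$. Apply (3.1) with indices the ordered pairs $(a,b)$ and rates $cnp_ap_b$. Each monomial arises from at most three triples. The squared norm is thus at most
$$C\sum\frac{P^2}{n^3P^2}\le CM^3n^{2\gamma-3}\le C\epsilon^2.$$

Adding these estimates proves the theorem. ∎

### 3.3 Proof of Theorem 2.3(i)

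Take $\gamma=\delta$. By Definition 1.4 we may condition on $p$ and assume $p_0\ge\kappa$ and $M\le(\log n)^2$. The hypothesis says that
$$\rho:=(1-\delta)(g-1)>1.$$
Fix an integer $k>4/(1-\delta)$ and put $K=2dk$.

For a simple graph $F$, let $\operatorname{comp}(L)$ be the number of components of the induced graph $F[L]$. Define the *width*
$$\omega(F)=\min_{L\subseteq V(F)}\big\{|L|+\operatorname{comp}(L)+|E(F-L)|\big\}.$$
Width is additive over disjoint unions. We show that patterns of width below $g$ cancel in a switch, and that the others are hidden by noise.

**Lemma 3.6.** *If $\omega(F)<g$, then all $d$-regular networks with $n$ edges and girth at least $g$ contain the same number of copies of $F$.*

*Proof.* We first show that if $F$ has a cycle, it has one of length at most $\omega(F)$. Let $L$ be optimal. The claim is clear if $F[L]$ has a cycle. Otherwise contract the components of $F[L]$, take a cycle in the resulting multigraph, and lift it to $F$. The lifted cycle passes through each component at most once, and a passage through $j$ vertices uses $j+1$ edges. The claim follows.

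Thus an $F$ with a cycle and width below $g$ has no copies. If $F$ is a forest, the number of homomorphisms from $F$ to the network depends only on $n$ and $d$. This number is the sum of the numbers of injective homomorphisms from the loopless quotients of $F$, with parallel edges merged. Taking the image of an optimal $L$ shows that quotients do not have larger width. Induction on $|V(F)|$ completes the proof. ∎

For $F$ of maximum degree at most $d$, color its vertices independently, use $T_v=[d\mathbf e_{\sigma_v}]$, and set
$$\varphi(F)=\mathbb E\Big[\prod_{e\in E(F)}z_e\prod_{v\text{ not isolated}}T_v\prod_{v\text{ isolated}}z_v\Big].$$
This is multiplicative over components. Write $\mu_{G-B}$ for the expected product over the cells of $G$ disjoint from $B$. Write $\approx$ for equality up to norm $O(n^{-2})$.

**Lemma 3.7.** *Let $G,G'$ be $d$-regular networks of girth at least $g$ that differ by a switch on the vertex set $W$. Then*
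$$\mu_G-\mu_{G'}\approx\sum_Fa_F\,\varphi(F)\,\mu_{G-W},\qquad|a_F|\le C.$$
*Here $F$ ranges over graphs with fewer than $K$ vertices, maximum degree at most $d$, girth at least $g$ and width at least $g$.*

*Proof.* All sets $B,B'$ and patterns in this proof have bounded size. A graph with at least $K$ vertices and maximum degree at most $d$ contains $k$ disjoint cells, each an edge or an isolated vertex. Lemma 3.3, with exponent $(1-\delta)/2$ on these cells, gives
$$\varphi(F)\mu_{G-B}\approx0\qquad\text{if }|V(F)|\ge K.\tag{3.3}$$

For $v\notin B$, expand $\mu_{G-B}$ as follows. Start with $H=\{v\}$. Choose an unexamined edge $e$ of $G-B$ meeting $H$, write $T_e=1+z_e$, and add $e$ to $H$ in the second term. Stop when no such edge remains or $H$ has $K$ vertices. There are boundedly many terms. Those that reach $K$ vertices are $\approx0$, again by Lemma 3.3. The others factor by independence. Hence
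$$\mu_{G-B}\approx\mu_{G-B-v}+\sum_{H\ni v}\varphi(H)\mu_{G-B-V(H)},\tag{3.4}$$
where $H$ ranges over connected subgraphs of $G-B$ with fewer than $K$ vertices, including $\{v\}$.

Consider the algebra whose basis is the isomorphism classes of graphs with fewer than $K$ vertices, maximum degree at most $d$ and girth at least $g$. The product is disjoint union, set to zero when it has $K$ or more vertices. Extend $\varphi$ linearly. Let $Z_G$ be the sum of all subgraphs of $G$ in this algebra. Its constant term is $1$, so it is invertible. The identity (3.4) holds exactly with $Z$ in place of $\mu$ and $H$ in place of $\varphi(H)$.

We claim that, for each basis element $F$, the element $FZ_{G-B}/Z_{G-B'}$ has bounded coefficients, and
$$\varphi(F)\mu_{G-B}\approx\varphi\big(FZ_{G-B}/Z_{G-B'}\big)\mu_{G-B'}.\tag{3.5}$$
Use downward induction on $|V(F)|$. If $B,B'$ differ by one vertex, multiply (3.4) for the smaller set by $\varphi(F)$. Each term $FH$ has more vertices than $F$, so (3.3) or the induction hypothesis expresses it through $\mu_{G-B'}$. The recursion for $Z$ then gives the claim. The general case follows by changing one vertex at a time.

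Apply (3.5) to $G$ and to $G'$, with $F$ and $B$ empty and $B'=W$. Since $G-W=G'-W$,
$$\mu_G-\mu_{G'}\approx\varphi\big((Z_G-Z_{G'})/Z_{G-W}\big)\mu_{G-W}.$$
By Lemma 3.6, $Z_G-Z_{G'}$ involves only graphs of width at least $g$. By additivity, the same is true of its multiples. ∎

**Lemma 3.8.** *Let $Q$ be the law of the site formed by a ball of radius $K$ in the $d$-regular tree. Let $\Pi=e^{ct(Q-1)}$, where $cn^{(1-\delta)/6}\le t\le n$. There is $\eta>0$ such that every $F$ in Lemma 3.7 satisfies $\|\varphi(F)\Pi\|\le Ct^{-1-\eta}$.*

*Proof.* Isolated vertices contribute factors of norm at most $2$ and do not affect width, so assume there are none. Fix a small $\varepsilon>0$.

**Markings.** Call a color *heavy* if $p_a\ge t^{\varepsilon-1}$, and *light* otherwise. The light colors have total mass $q\le Mt^{-(1-\delta)(1-\varepsilon)}$. A *marking* $\xi$ records the heavy colors of the vertices of $F$ and the set $L$ of its light vertices. Its probability is
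$$P(\xi)=q^{|L|}\prod_{v\notin L}p_{\sigma_v}.$$
Put $x_v=1$ on $L$, and define $x_v$ elsewhere by $p_{\sigma_v}=t^{-x_v}$. With $|x|=\sum_vx_v$,
$$\mathbb E\,t^{(1-\delta)|x|}\le(2Mt^\varepsilon)^K\le Ct^{2\varepsilon K}.\tag{3.6}$$
Markings with $|x|>g-1$ therefore contribute at most $Ct^{2\varepsilon K-\rho}$. Markings that use color $0$ contribute nothing, since an incident $z_e$ vanishes.

Let $\Xi$ be the set of remaining markings with a given $L$. There are boundedly many choices of $L$. Also $|L|\le g-1$, so $F[L]$ is a forest.

**Pieces.** Cut $F$ at its heavy vertices, replacing a vertex of degree $j$ by $j$ leaves of the same color. This produces $\operatorname{comp}(L)+|E(F-L)|$ marked trees, which we call *pieces*. Define $P(\tau)$ for a marked tree $\tau$ in the same way as $P(\xi)$, and put
$$\lambda(\xi)=\prod_{\text{pieces }\pi}tP(\pi),\qquad f(x)=2|x|+\sum_{uv\in E(F)}(1-x_u-x_v).$$
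Since $F[L]$ has $|L|-\operatorname{comp}(L)$ edges, counting exponents gives $P(\xi)/\lambda(\xi)=t^{|x|-f(x)}$.

On the polytope $\{x\in[0,1]^{V(F)}:|x|\le g-1\}$, the affine function $f$ is minimized at the indicator of a set $L'$ with $|L'|\le g-1$. Such a set induces a forest. The minimum is therefore $|L'|+\operatorname{comp}(L')+|E(F-L')|\ge\omega(F)\ge g$. With (3.6), this gives
$$\sum_{\xi\in\Xi}\frac{P(\xi)^2}{\lambda(\xi)}\le t^{-g+\delta(g-1)}\,\mathbb E\,t^{(1-\delta)|x|}\le Ct^{-1-\rho+2\varepsilon K}.\tag{3.7}$$

**Poisson coordinates.** Let $\tau$ be a marked tree that avoids color $0$ and embeds in the site. Let $U_\tau$ be the expected product of $T_I$ over its cells, given its marking. Fix one embedding for each isomorphism class of $\tau$, and color the rest of the site $0$. The resulting events are disjoint and have probabilities at least $cP(\tau)$. Thus $\Pi$ is a probability measure times
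$$\exp\Big(\sum_\tau ctP(\tau)(U_\tau-1)\Big).$$
For a heavy vertex $v$, $T_v$ is itself $U_\tau$ for a one-vertex tree, and its rate is at least $ct^\varepsilon$.

Given $\xi$, the expectation defining $\varphi(F)$ is $\prod_{v\notin L}T_v$ times one factor for each piece $\pi$, namely
$$\mathbb E\Big[\prod_{e\in E(\pi)}(T_e-1)\prod_{v\in\pi\cap L}T_v\ \Big|\ \xi\Big].$$
Multiply out the product over edges. Each term is, up to sign, a product of factors $U_\tau$ for disjoint subtrees of $\pi$ and of factors $T_v^{-1}$ for their heavy leaves.

Replace every $T_v^{-1}$ by $\sum_{j<J}(1-T_v)^j$, where $J=\lceil4/\varepsilon\rceil$. The remainder is $(1-T_v)^JT_v^{-1}$. By (3.1), the total error after multiplying by $\Pi$ is $O(t^{-2})$.

The factor for each piece is now a polynomial in the variables $U_\tau-1$. Its constant term is zero, because the piece has an edge. The whole product is a sum of boundedly many monomials, whose forms and coefficients depend only on $F,L,J$.

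**One monomial.** Fix such a form $\prod_i(U_{\tau_i}-1)$, and let $V'$ be the set of heavy vertices of $F$ represented in it. We claim that
$$\frac{\prod_{v\in V'}p_{\sigma_v}}{\prod_itP(\tau_i)}\le\frac{\prod_{v\notin L}p_{\sigma_v}}{\lambda(\xi)}.\tag{3.8}$$
Deleting a factor that consists of one heavy vertex, and updating $V'$, can only increase the left side, since $tp_{\sigma_v}\ge1$. We may thus assume that the $\tau_i$ form a nonempty family of disjoint subtrees in each piece. For a piece $\pi$, the product of their values $tP(\tau_i)$ is at least $tP(\pi)$ divided by the masses of the uncovered heavy leaves. Every heavy vertex outside $V'$ has an uncovered leaf. This proves (3.8).

Sum the monomial over $\xi\in\Xi$ with weights $P(\xi)$, grouping by the colors on $V'$. Each group has weight at most $q^{|L|}\prod_{v\in V'}p_{\sigma_v}$. Only boundedly many groups give the same multi-index, since all colors on $V'$ appear in it. By (3.1) and (3.8), the squared norm of this sum times $\Pi$ is at most a constant times the left side of (3.7).

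Altogether,
$$\|\varphi(F)\Pi\|\le Ct^{-(1+\rho)/2+2\varepsilon K}+Ct^{-2}.$$
Since $\rho>1$, taking $\varepsilon$ small proves the lemma. ∎

The network $G$ may contain no tree-like ball, so the sites for Lemma 3.8 must be created along the path of switches. Fix a $d$-regular network $G^*$ on the same vertices, of girth at least $\max(g,2K+2)$. It exists for large $n$, since the configuration model has any fixed girth with probability bounded below (Bollobás, 1980).

**Lemma 3.9.** *There is a constant $C_0$ with the following property. Let $H$ be $d$-regular of girth at least $g$, let $A\subseteq E(H)\cap E(G^*)$ have $|A|\le n-C_0$, and let $uv\in E(G^*)\setminus A$. Then at most $C_0$ switches, preserving $A$ and keeping the girth at least $g$, give a network containing $uv$.*

*Proof.* Assume $uv\notin E(H)$. Let $e_1,\dots,e_j$ be the edges outside $A$ with an endpoint within distance $g$ of $\{u,v\}$. Their number is bounded. Greedily choose edges $f_1,\dots,f_j$ outside $A$, at distance at least $g$ from one another and from all the $e_i$. Call their endpoints *remote*. Switch $e_i$ with $f_i$ for each $i$ in turn.

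Both $u$ and $v$ had an edge outside $A$. They are therefore now joined to distinct remote vertices $u',v'$. Switch $uu',vv'$ to $uv,u'v'$.

At every stage, each new edge other than $uv$ has a remote endpoint, which lies on no other new edge. From that endpoint it takes at least $g-1$ surviving old edges to reach another endpoint of a new edge. Cycles through these new edges thus have length at least $g$. A shorter cycle whose only new edge is $uv$ would lie in $A\cup\{uv\}\subseteq E(G^*)$, which is impossible. ∎

*Proof of Theorem 2.3(i).* List the vertices of $G^*$. For each in turn, use Lemma 3.9 to install all edges of $G^*$ meeting its ball of radius $K$, with $A$ the set of edges installed so far. Stop when at most $C_0$ edges remain.

Let $i_0=\lceil n^{(1-\delta)/6}\rceil$. By Lemma 3.4, the first $i_0$ installations and the final $C_0$ edges together change $\mu_G$ by $o(1)$.

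After $i\ge i_0$ installations, at least $ci$ balls are complete. Among them we can choose $ci$, with a smaller $c$, that are disjoint from and nonadjacent to one another and the vertices $W$ of the current switch. Apply Lemma 3.2 to $\mu_{G-W}$ with these sites. By Lemmas 3.7 and 3.8, the next installation costs $O(i^{-1-\eta}+e^{-ci}+n^{-2})$.

Summing over $i_0\le i\le n$ gives $\|\mu_G-\mu_{G^*}\|\to0$, uniformly in $G$. By Lemmas 3.5 and 3.4, the same holds in probability with $R_n$ in place of $G$. Averaging over $R_n$ and $p$ completes the proof. ∎

### 3.4 Proof of Proposition 2.4

Let $D_a$ be the coarse degree of color $a$. Then $\mathbb E[D_a\mid p]=2np_a$. Jensen's inequality and the bound $D_a^\delta\le D_a$ give
$$\mathbb E\Big[\sum_aD_a^\delta\ \Big|\ p\Big]\le\sum_a\min\{(2np_a)^\delta,2np_a\}\le2n^\delta M_\delta(p).$$

**The configuration model.** Given the colors, the coarse network is a configuration model with degrees $D_a$. Distinct vertices $a_1,\dots,a_\ell$ form a cycle in that order with probability at most $Cn^{-\ell}\prod_iD_{a_i}^2$. The conditional probability of $\mathcal E_n$ is therefore at most
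$$Cn^{-\ell}h_n^{2-\delta}\Big(\sum_aD_a^\delta\Big)^\ell=O_P\big((\log n)^{-\ell(1-\delta)}(\log\log n)^2\big).$$
Hence $\mathbb P(\mathcal E_n)\to0$.

**Many disjoint cycles.** Put $b=\delta/(2-\delta)<\delta$ and $R=n^{\ell b}(\log n)^{\ell\delta}$. Choose $\varepsilon>0$ with $\ell\varepsilon<b$ and $b+\ell^2\varepsilon<\delta-\varepsilon$. Consider the integer tuples satisfying
$$n^{b-i\varepsilon}\le j_i<n^{b-(i-1)\varepsilon}\quad(i<\ell),\qquad R\le j_1\cdots j_\ell\le2R.$$
Their entries are distinct and at most $n^{\delta-\varepsilon}$. Summing over $j_\ell$ first shows that there are at least $cR(\log n)^{\ell-1}$ such tuples.

By Definition 1.4(c), outside an event of arbitrarily small probability, each coloring $(a_{j_1},\dots,a_{j_\ell})$ of a given cycle has conditional probability of order $R^{-1/\delta}$. The disjoint cycles are colored independently given $p$. The expected number that receive one of these colorings is at least
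$$cn^{1-\ell(1-\delta)/(2-\delta)}(\log n)^{\ell\delta-1}.$$
The exponent of $n$ is nonnegative by hypothesis, and $\ell\delta>1$. Hence whp some cycle receives such a coloring.

All these colors have $np_a\ge cn^\varepsilon$. Since $\Delta\le(\log n)^2$, Bernstein's inequality shows that whp $D_a\le4np_a$ for all of them. The resulting coarse cycle has degree product at most $Cn^\ell R^{-1/\delta}\le h_n$. ∎

### 3.5 Proofs of Proposition 1.5 and Theorem 2.1

We use two facts about $(P_j)\sim\mathrm{PD}(\beta,\theta)$ from Pitman (2006, Chapter 3). First, if $\beta>0$, then $j^{1/\beta}P_j$ converges almost surely to a positive finite limit. Second, a size-biased pick is $\mathrm{Beta}(1-\beta,\theta+\beta)$, so
$$\mathbb E\sum_jP_j^\gamma\le\frac{C}{\gamma-\beta}\qquad(\beta<\gamma\le1).\tag{3.9}$$

*Proof of Proposition 1.5.* Suppose $\mathfrak m/n\to\lambda$. Generate $C_1,\dots,C_k$ by taking $\mathfrak m$ samples from $(P_j)$, and put $\gamma=\beta+1/\log n$. By Jensen's inequality and (3.9),
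$$\mathbb Ek\le\mathbb E\sum_j|C_j|^\gamma\le C\mathfrak m^\gamma\log n.$$
Given the partition, $S_j$ has mean at most $|C_j|/(\theta+\mathfrak m)$ for $j\ge1$, and $S_0$ has mean $(\theta+k\beta)/(\theta+\mathfrak m)$. Thus
$$\mathbb EM_\beta\le e\,\mathbb EM_\gamma\le e\,\mathbb E\Big[\sum_{j\ge1}S_j^\gamma+n^{1-\gamma}S_0\Big]\le C\log n,$$
which gives (b).

For $j=1$ and for $j\le n^{\beta-\varepsilon}$, the means $\mathfrak mP_j$ are at least a positive random constant times a positive power of $n$. Represent $S$ by normalized independent gamma variables. Chernoff bounds for binomial and gamma variables show that whp the corresponding Dirichlet masses all lie in $[P_j/2,2P_j]$. This gives (a) and (c).

If $\mathfrak m$ is fixed and $\beta<\alpha$, the paintbox consists of finitely many masses and a positive multiple of a Poisson–Dirichlet sequence with first parameter $\beta/\alpha$. The two facts above give (a)–(c) directly. ∎

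*Proof of Theorem 2.1.* Put $N=2n$ and $\vartheta=\theta+\mathfrak m$, and write $(x)_j$ for the rising factorial. By the seating rule, the expected number of ordered tuples of distinct blocks with sizes $d_1,\dots,d_k$, of total size $s$, is
$$\frac{N!}{(N-s)!}\,\frac{(\vartheta+k\alpha)_{N-s}}{(\vartheta+1)_{N-1}}\prod_{i=1}^{k-1}(\vartheta+i\alpha)\prod_{i=1}^k\frac{(1-\alpha)_{d_i-1}}{d_i!}.$$
For $k=1$ this is at most $N\big(N/(N+\vartheta)\big)^{d_1-1}$. Hence $\sum_vd_v^2=O_P(n)$, and $\Delta\le(\log n)^2$ whp.

For fixed sizes, the expression is asymptotic to
$$\prod_{i=1}^k\frac{(1-\alpha)_{d_i-1}}{d_i!}\,N^{d_i}\vartheta^{1-\alpha}(N+\vartheta)^{\alpha-d_i},$$
and each factor has order $n$. The cases $k=1,2$ and Chebyshev's inequality show that whp there are at least $cn$ vertices of degree one and $cn$ of degree two. In particular, the degrees are $\kappa$-balanced, with $d_*=1$, with probability arbitrarily close to one for small $\kappa$.

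(i) Let $\widetilde G_n$ be the configuration model on the degrees of $G_n$. Then $\widetilde G_n\sim\mathrm{HM}_n(\alpha,\theta+\mathfrak m)$. By Lemma 3.5, whp it differs from a simple network with the same degrees in polylogarithmically many edges.

Condition on the networks and on $p$, and apply Lemma 3.4 and Theorem 2.2 with $\gamma=\beta$. By Proposition 1.5, outside an event of arbitrarily small probability, the conditional distance between $G_n/p$ and $\widetilde G_n/p$ is at most $(\log n)^Cn^{\beta-1/2}$. This tends to zero. Averaging and using (1.1) proves (i).

(ii) Arrange all but at most two of the vertices of degree two into disjoint triangles. Whp the remaining degrees have an even sum of at least $cn$ and a polylogarithmic maximum, so they have a simple realization by the proof of Lemma 3.5. This defines a rewiring that whp has $cn$ disjoint triangles.

Apply Proposition 2.4 with $\ell=3$ and $\delta=\beta$. The event $\mathcal E_n$ holds whp for this rewiring. Its probability tends to zero for $\widetilde G_n/p$, whose law is $\mathrm{HM}_n(\beta,\theta)$ by (1.1). ∎
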